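\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Phase Retrieval of an Arbitrary Object from\\ Logarithmically Many Quadratic Phase Illuminations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for coded diffraction usually require masks with independent random pixels. We prove that quadratic phase masks, that is, defocus and astigmatism of random strength, work with the same number of patterns. Any fixed object with $n$ pixels, none of which carries more than a fixed small fraction of the energy, is recovered with high probability from $O(\log n)$ such patterns. After an explicit initialization, the RAAR algorithm converges to the object at a geometric rate independent of $n$, in nearly linear total time. PhaseLift is exact and has stability constants independent of $n$; with one in-focus image added, this holds for every object. The logarithmic number of patterns is optimal for polynomially small failure probability.
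\end{abstract}

\section{Introduction}

Phase retrieval is the reconstruction of a complex object from the intensities of its diffraction patterns. It underlies lensless X-ray imaging, focal series electron microscopy and wavefront sensing. One wants to know whether the data determine the object stably, and whether a fast algorithm finds it.

Both questions have good answers when the object is modulated by masks with independent random pixels. PhaseLift recovers a fixed object with $n$ pixels from $O(\log^4n)$ such masks \cite{CLS}. This was lowered to $O(\log^2n)$ in \cite{GKK2} and to $O(\log n)$ by Huang and Li \cite{HL}; stability is studied in \cite{CJWX}. Nonconvex methods have been analysed with polylogarithmically many masks \cite{WF,HW}. For the projection methods used in practice, such as RAAR \cite{Luke} and Douglas--Rachford, local convergence goes back to \cite{CF}.

A mask with $n$ independent pixels is hard to build and to calibrate. Li and Zhou \cite{LZ} therefore proposed the quadratic phase $\exp(it|k|^2)$, which is supplied by a lens or by Fresnel propagation. They studied uniqueness and the local convergence of RAAR under conditions on the factors of the $z$-transform, and they observed global convergence and stability in simulations. Their spectral gap is not quantified. Other uniqueness theorems for quadratic phases \cite{Jam} also give no rates. There is some reason for doubt. For prime $n$, the chirps with curvatures in $n^{-1}\mathbb Z$ and the standard basis form a $2$-design from which of order $n^2$ random measurements can be needed \cite{GKK1}.

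In this paper we show that quadratic phases with real curvatures match the best published pattern count for fully random masks, for an arbitrary fixed object. A mask is now described by a bounded number of parameters instead of $n$. We prove exact and stable convex recovery (Theorem~\ref{thm:lift}). We also prove that projection methods, started from a spectral estimate, recover the object exactly from one fixed set of $O(\log n)$ patterns (Theorem~\ref{thm:raar}). To our knowledge neither statement was known for quadratic masks with any polylogarithmic number of patterns.

The key observation is that a diffracted field, viewed as a function of curvature and detector position, is a periodic Schr\"odinger wave. Its fourth moments are those of a fully random mask. The lossless Strichartz estimate \cite{DFGGL} controls its bright spots, and an inequality of Nazarov \cite{Naz} controls its dark spots. These three facts replace independence of the pixels. Related moment conditions were used in \cite{CPT} to obtain stable phase retrieval in function spaces. Our dual certificate is a variant of the golfing scheme \cite{Gross,GKK2,HL}. Our initialization combines the spectral method \cite{NJS,WF} with Misell's plane-by-plane projections \cite{Mis}, analysed in the manner of randomized Kaczmarz iterations \cite{TV}.

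Section~\ref{sec:setup} describes the measurements and their moments. Section~\ref{sec:alg} gives the algorithm and the main theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:lower} shows what goes wrong with fewer patterns or without astigmatism, and Section~\ref{sec:end} concludes.

\section{Measurement setup and preliminaries}\label{sec:setup}

\subsection{Diffraction patterns}

Objects are vectors indexed by $\{0,\dots,N-1\}^d$, with $n=N^d\ge2$ entries. The unknown object $x$ is fixed and normalized by $\norm x=1$. Write $e(t)=e^{2\pi it}$. A \emph{quadratic mask} is $e(q(k))$, where
\[
q(k)=\sum_i a_ik_i+\sum_{i\le j}t_{ij}k_ik_j .
\]
A \emph{random} quadratic mask has independent coefficients, uniform in $[0,1]$. For $d=2$ these are two tilts, defocus and two astigmatisms.

Fix an integer $M$ with $N\le M\le3N$, and give the detector $\{0,\dots,M-1\}^d$ the uniform probability measure. The propagation operator
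\[
(A_qz)(\omega)=\sum_kz_k\,e\bigl(q(k)-k\cdot\omega/M\bigr)
\]
is an isometry. We take independent random $q_1,\dots,q_L$, with $L$ even, and record $b_l=|A_lx|$, where $A_l=A_{q_l}$. If $M\ge2N-1$, a pattern determines all its translates by trigonometric interpolation, so the tilts need not be applied physically. For $d=1$ the masks are then those of \cite{LZ}.

No phase mask can locate an object that consists of one pixel. Call a pixel \emph{bright} if $|x_k|>\gamma$, where $\gamma\in(0,\frac12]$ is a constant depending only on $d$, fixed in Section~\ref{sec:proof}. Let $S$ be a fixed set containing all bright pixels, and suppose that $|x_k|$ is known for $k\in S$. The two main cases are $S=\emptyset$, for an object without bright pixels, and $S$ equal to the whole grid, when an in-focus image is recorded.

Put $U_qz=(A_qz,z|_S)$. This is a function on the disjoint union of the detector and $S$, where $S$ has counting measure. The symbol $\int$ denotes integration over this union. Thus $\norm{U_q}^2\le2$, and $U_q=A_q$ if $S=\emptyset$. Let $\I_q$ be the linear map on Hermitian matrices with $\I_q(zz^*)=|U_qz|^2$. We write $U_l,\I_l$ when $q=q_l$, and $u_l=U_lx$. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

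\subsection{Some known results}

\begin{known}[Lossless Strichartz estimate]\label{thm:A}
There is an absolute constant $C$ such that every finitely supported sequence $z$ satisfies $\norm{\sum_kz_ke(ak+tk^2)}_{L^{9/2}(\mathbb T^2)}\le C\norm z$.
\end{known}

This is one case of the subcritical estimate conjectured by Bourgain \cite{Bou}; see \cite{DFGGL}. A short proof of this case is included in the appendix.

\begin{known}[Nazarov \cite{Naz}]\label{thm:B}
Suppose that every nonzero integer has at most one representation as a difference of two elements of $\Lambda\subset\mathbb Z$. If $f\in L^2(\mathbb T)$ has spectrum in $\Lambda$ and $E\subset\mathbb T$ has positive measure, then
$\norm f_2^2\le\exp(C|E|^{-3})\int_E|f|^2$, with an absolute constant $C$.
\end{known}

\begin{known}[Matrix Hoeffding inequality \cite{Tro}]\label{thm:C}
If $X_1,\dots,X_L$ are independent, centered, Hermitian $D\times D$ matrices with $\norm{X_l}\le B$, then
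$\mathbb P(\norm{L^{-1}\sum_l X_l}\ge\varepsilon)\le2D\exp(-L\varepsilon^2/(8B^2))$.
\end{known}

\subsection{Moments of a quadratic illumination}

\begin{lem}\label{lem:mom}
Let $q$ be random, $z$ a unit vector, $H,H'$ Hermitian and $0<\tau\le\frac12$. Then
\begin{gather}
\E\int|U_qz|^{9/2}\le C,\label{eq:Lp}\\
\E\int\I_q(H)\I_q(H')=\tr(HH')+\tr H\tr H'-\sum_{k\notin S}H_{kk}H'_{kk},\label{eq:four}\\
\mathbb P\bigl(|A_qz(\omega)|\le\tau\bigr)\le C(\log1/\tau)^{-1/3}\quad\text{for every }\omega.\label{eq:dark}
\end{gather}
\end{lem}

\begin{proof}
The tilts are uniform, so $A_qz(\omega)$ has the law of $F(\theta)=\sum_kz_ke(\nu(k)\cdot\theta)$. Here $\nu(k)=(k,(k_ik_j)_{i\le j})$ and $\theta$ is uniform on a torus.

For \eqref{eq:Lp}, condition on the $t_{ij}$ with $i<j$ and absorb their phases into $z$. Apply Theorem~\ref{thm:A} in each coordinate in turn, using Minkowski's inequality to move the $\ell^2$ sums outside the $L^{9/2}$ norms. The set $S$ contributes at most $1$.

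If $k\ne k'$, then $\nu(k)-\nu(k')$ determines $(k,k')$. Indeed, it gives $\Delta=k-k'\ne0$ and the matrix $\Delta\Sigma^T+\Sigma\Delta^T$, where $\Sigma=k+k'$, and these determine $\Sigma$. By orthogonality of characters, the detector contributes $\sum_{k\ne k'}H_{kk'}H'_{k'k}+\tr H\tr H'$ to \eqref{eq:four}. The set $S$ contributes $\sum_{k\in S}H_{kk}H'_{kk}$.

Choose an integer vector $v$ such that $\xi\mapsto\xi\cdot v$ is injective on the finite set $\{\nu(k)-\nu(k')\}$. For each $\theta$, the function $s\mapsto F(\theta+sv)$ has $L^2(\mathbb T)$ norm $1$, and Theorem~\ref{thm:B} applies to it. The measure $\mu$ of the set where its modulus is at most $\tau$ is therefore zero or satisfies $1\le\tau^2\exp(C\mu^{-3})$. Averaging over $\theta$ gives \eqref{eq:dark}.
\end{proof}

\section{Convergence of the RAAR algorithm}\label{sec:alg}

\subsection{Notation}

Let $\ph(y)=y/|y|$, with $\ph(0)=0$, and let $\dist(z,z')=\min_{|\zeta|=1}\norm{z-\zeta z'}$. Stack $A=(A_1,\dots,A_L)$ and $b=(b_1,\dots,b_L)$, with the uniform probability measure on the $LM^d$ samples. Then $A^*A=I$. Put $P_1=AA^*$ and $P_2y=b\,\ph(y)$. For a constant $K$ chosen below, define
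\begin{equation}\label{eq:W}
W=\frac2L\sum_{l\le L/2}U_l^*\min(|u_l|,K)^2\,U_l ,
\end{equation}
where functions act by multiplication. The matrix $W$ is computed from the data.

\subsection{The algorithm}

Here $S=\emptyset$, and $r>0$ is another constant chosen below.
\begin{enumerate}
\item Let $z_{L/2}=z_*$ be a unit leading eigenvector of $W$.
\item For $l=L/2+1,\dots,L$, put $z_l=A_l^*\bigl(b_l\ph(A_lz_{l-1})\bigr)$. If $\dist(z_l,z_*)>2r$, replace $z_l$ by $z_*$.
\item Starting from $y_0=Az_L$, run the Fourier domain RAAR iteration of \cite{LZ} on all the patterns:
\begin{equation}\label{eq:raar}
y_{j+1}=\beta y_j+\beta P_1(2P_2y_j-y_j)-(2\beta-1)P_2y_j,\qquad x_j=A^*y_j .
\end{equation}
\end{enumerate}

\subsection{Main results}

\begin{theorem}\label{thm:raar}
There are $\gamma,K,r>0$, depending only on $d$, such that the following holds for every unit vector $x$ with $\norm x_\infty\le\gamma$.
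\begin{enumerate}
\item[(a)] For $\beta\in[\frac12,1)$ there are $C,c>0$ and $\eta<1$, depending only on $d$ and $\beta$, such that if $L\ge C\log n$, then with probability at least $1-e^{-cL}$,
\[
\dist(x_j,x)\le\eta^j\qquad\text{for all }j\ge0.
\]
\item[(b)] Run steps 1 and 2 with nonnegative data $\tilde b_l$ in place of $b_l$. Suppose that the pairs $(q_l,\tilde b_l)$ are independent and $\norm{\tilde b_l-b_l}\le\delta$. If $L\ge C\log n$, then
\[
\E\dist(z_L,x)^2\le C\delta^2+e^{-cL}.
\]
\end{enumerate}
\end{theorem}

The proof needs $z_*$ only to constant accuracy, which $O(\log n)$ power iterations from a random vector provide. With $L\asymp\log n$, accuracy $\epsilon$ therefore costs $O(n\log^2n\,\log(n/\epsilon))$ operations.

\begin{theorem}\label{thm:lift}
Let $x$ be any unit vector, let $S$ contain its bright pixels, and let $L\ge C\log n$. With probability at least $1-e^{-cL}$, every positive semidefinite matrix $Z$ satisfies
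\begin{equation}\label{eq:stab}
\norm{Z-xx^*}_{\rm tr}\le C\bigl(\sqrt{\delta(Z)}+\delta(Z)\bigr),\qquad
\delta(Z)=\frac1L\sum_{l=1}^L\int\bigl|\I_l(Z)-|u_l|^2\bigr| .
\end{equation}
\end{theorem}

In particular, $xx^*$ is the only positive semidefinite matrix consistent with the data, so $x$ is determined up to a global phase. If the intensities carry arbitrary errors of mean $L^1$ norm $\delta$, then any minimizer $Z\succeq0$ of the $L^1$ misfit has $\delta(Z)\le2\delta$.

\section{Spectral gap and the proofs of Theorems~\ref{thm:raar} and~\ref{thm:lift}}\label{sec:proof}

Let $V=\{h:x^*h\in\mathbb R\}$, the real orthogonal complement of $ix$. For one random mask and a vector $h$, write
\[
u=U_qx,\qquad v=U_qh,\qquad\rho=\re(\bar uv).
\]
By \eqref{eq:four}, \eqref{eq:Lp} and H\"older's inequality,
\begin{equation}\label{eq:tail}
\E\int|v|^4\le2\norm h^4,\qquad
\E\int_{|u|>K}|u|^2|v|^2\le K^{-1/2}\,\E\int|u|^{5/2}|v|^2\le CK^{-1/2}\norm h^2 .
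\end{equation}

\subsection{The gap}

\begin{lem}\label{lem:gap}
There are $K_0\ge1$ and $\kappa\in(0,1)$, depending only on $d$, with the following property. Put $w=K_0^{-2}1_{\{|u|\le K_0\}}$. Then for every $h\in V$,
\[
\E\int w\rho^2\ge\kappa\norm h^2,\qquad\mathbb P\Bigl(\int|\rho|\ge\kappa\norm h\Bigr)\ge\kappa .
\]
\end{lem}

\begin{proof}
Let $\norm h=1$ and $H=xh^*+hx^*$. Then $\I_q(H)=2\rho$ and $\tr H^2=2+2(x^*h)^2\ge2$. Also $\sum_{k\notin S}H_{kk}^2\le4\gamma^2\le1$. So \eqref{eq:four} gives $\E\int\rho^2\ge\frac14$. By \eqref{eq:tail}, the region $|u|>K_0$ contributes at most $\frac18$ when $K_0$ is large. This proves the first inequality.

By H\"older's inequality and \eqref{eq:Lp},
\[
\tfrac14\le\Bigl(\E\int|\rho|\Bigr)^{1/5}\Bigl(\E\int|\rho|^{9/4}\Bigr)^{4/5}\le C\Bigl(\E\int|\rho|\Bigr)^{1/5}.
\]
Since $\int|\rho|\le2$ always, the second inequality follows after decreasing $\kappa$.
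\end{proof}

For $u,v\in\mathbb C$, let $\Pi_uv=i\ph(u)\im(\overline{\ph(u)}\,v)$. This is the real orthogonal projection of $v$ onto $iu\mathbb R$. Let $p=|u|\ph(u+v)-u$. Then
\begin{equation}\label{eq:point}
|\Pi_uv|^2\le|v|^2-w\rho^2,\qquad|p|\le2|v|,\qquad|p-\Pi_uv|\le C|v|^2/|u|\quad(u\ne0).
\end{equation}
The first bound uses $w|u|^2\le1$, and the second is the triangle inequality. The third is Taylor's formula if $|v|\le|u|/2$, and follows from the second otherwise.

\begin{lem}\label{lem:step}
Let $S=\emptyset$. There is $r\in(0,1)$, depending only on $d$, such that for any fixed $z$ with $\dist(z,x)\le3r$, the vector $z'=A_q^*(|u|\ph(A_qz))$ satisfies
\[
\bigl(\E\dist(z',x)^2\bigr)^{1/2}\le(1-\kappa/4)\dist(z,x).
\]
\end{lem}

\begin{proof}
After a change of global phase, $z=x+h$ with $h\in V$ and $\norm h=\dist(z,x)$. Then $z'-x=A_q^*p$. By \eqref{eq:point} and Lemma~\ref{lem:gap}, $\E\norm{\Pi_uv}^2\le(1-\kappa)\norm h^2$. Splitting at $|u|=\tau$ and using \eqref{eq:dark} and \eqref{eq:tail}, we get
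\[
\E\norm{p-\Pi_uv}^2\le9\,\E\int_{|u|\le\tau}|v|^2+\frac C{\tau^2}\,\E\int|v|^4
\le C\Bigl((\log1/\tau)^{-1/6}+\frac{r^2}{\tau^2}\Bigr)\norm h^2 .
\]
Choose $\tau$, and then $r$, so that the right side is at most $(\kappa/4)^2\norm h^2$. Finally, $\sqrt{1-\kappa}+\kappa/4\le1-\kappa/4$.
\end{proof}

The constants $\kappa$ and $r$ work for every $\gamma\le\frac12$. We now fix
\[
\varepsilon=\min(\kappa^2/512,\ r^2/25),\qquad\gamma=\sqrt\varepsilon,
\]
and choose $K$ so that $CK^{-1/2}\le\varepsilon$ in \eqref{eq:tail}. Let $w_l$ be the weight $w$ for the $l$th mask.

\begin{lem}\label{lem:conc}
If $L\ge C\log n$, each of the following holds with probability at least $1-e^{-cL}$.
\begin{enumerate}
\item[(i)] $\norm{W-I-xx^*}\le4\varepsilon$. This remains true with the noisy data of Theorem~\ref{thm:raar}(b), provided $\delta\le c$.
\item[(ii)] $L^{-1}\sum_l\int w_l\,(\re\bar u_lU_lh)^2\ge\frac\kappa2\norm h^2$ for all $h\in V$.
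\item[(iii)] $\norm{1_{\{b\le\tau\}}A}\le\varepsilon'$. Here $S=\emptyset$, the number $\varepsilon'>0$ is arbitrary, and $\tau,c,C>0$ depend on $d$ and $\varepsilon'$.
\end{enumerate}
\end{lem}

\begin{proof}
Each assertion concerns an average of independent matrices of bounded norm and size at most $2n$. In (ii) these are real quadratic forms on $V$, and in (iii) they are $A_l^*1_{\{b_l\le\tau\}}A_l$. By Theorem~\ref{thm:C}, it suffices to check the expectations with a constant margin. Let $\norm h=1$.

For (i), identity \eqref{eq:four} gives
\[
\E\int|u|^2|v|^2=1+|x^*h|^2-\sum_{k\notin S}|x_k|^2|h_k|^2 .
\]
The last sum is at most $\varepsilon$, and truncation at $K$ costs at most $\varepsilon$. Noise changes the expectation by at most $2K\,\E\int|\tilde b_l-b_l||v|^2\le3K\delta\le\varepsilon$. This leaves a margin of $\varepsilon$.

For (ii), use Lemma~\ref{lem:gap}. For (iii), we have $\E\int_{|u|\le\tau}|v|^2\le C(\log1/\tau)^{-1/6}\le\varepsilon'^2/2$ when $\tau$ is small.
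\end{proof}

When $S=\emptyset$, (ii) and \eqref{eq:point} give
\begin{equation}\label{eq:sigma}
\norm{\Pi_{Ax}Ah}\le\sigma\norm h\quad(h\in V),\qquad\sigma^2=1-\kappa/2 .
\end{equation}
Thus the second singular value studied in \cite{CF,LZ} is bounded away from $1$, uniformly in $n$ and $x$.

\subsection{Proof of Theorem~\ref{thm:raar}}

\emph{Steps 1 and 2.} We allow noise. Since $\dist(z_L,x)\le4$ always, we may assume $\delta\le c$. Condition on the first $L/2$ patterns and assume (i). Any unit vector $z_*$ whose Rayleigh quotient is within $\varepsilon$ of the largest eigenvalue of $W$ has $|x^*z_*|^2\ge1-9\varepsilon$. Hence $\dist(z_*,x)^2\le18\varepsilon\le r^2$.

The replacement rule keeps every $z_l$ within $3r$ of $x$. It never increases the error, because a discarded vector is at distance more than $r$ from $x$. The vector $z_{l-1}$ is independent of $q_l$, and the noise moves the update by at most $\delta$. By Lemma~\ref{lem:step} and Minkowski's inequality, $D_l=(\E\dist(z_l,x)^2)^{1/2}$ satisfies $D_l\le(1-\kappa/4)D_{l-1}+\delta$. Therefore
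\[
D_L\le e^{-\kappa L/8}+4\delta/\kappa .
\]
Adding the contribution of the event that (i) fails proves (b). For $\delta=0$, Markov's inequality gives $\dist(z_L,x)\le e^{-cL}$ with probability at least $1-e^{-cL}$.

\emph{Step 3.} Assume \eqref{eq:sigma} and (iii), with $\varepsilon'$ to be chosen. Now let $u=Ax$ and $\Pi=\Pi_u$. We show that one RAAR step contracts $\dist(y,u)$ for \emph{every} $y$ with
\begin{equation}\label{eq:basin}
\dist(y,u)\le\varepsilon'\tau(LM^d)^{-1/2}.
\end{equation}
The iteration commutes with global phases. So we may write $y=u+v$ with $\norm v=\dist(y,u)$ and $\re\langle iu,v\rangle=0$. Put $p=P_2y-u$ and $f=\beta v+(1-2\beta)p$. By \eqref{eq:raar}, the next iterate is $u+v'$ with $v'=P_1p+(I-P_1)f$. Hence
\begin{equation}\label{eq:pyth}
\norm{v'}^2=\norm{P_1p}^2+\norm f^2-\norm{P_1f}^2 .
\end{equation}

At dark samples $P_2$ cannot be linearized. We use instead the pointwise bound
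\begin{equation}\label{eq:f}
|f|\le\beta|v| .
\end{equation}
If $u=0$ then $f=\beta v$, and if $y=0$ then $f=(1-\beta)v$. Otherwise scale so that $u=1$ and $y=se^{i\theta}$. Then
\[
|v|^2=(s-1)^2+2s(1-\cos\theta),\qquad
|f|^2=\beta^2(s-1)^2+2(1-\beta)(\beta s+1-2\beta)(1-\cos\theta).
\]
Since $\beta\ge\frac12$, we have $(1-\beta)(\beta s+1-2\beta)\le\beta^2s$, which proves \eqref{eq:f}.

Let $v_D,f_D$ be the parts of $v,f$ on $\{b\le\tau\}$. On the complement, split $v$ into $t=\Pi v$ and $a=v-\Pi v$, and extend both by zero. Then $\norm v^2=\norm a^2+\norm t^2+\norm{v_D}^2$. Write $\mathcal E$ for any vector of norm at most $C\varepsilon'\norm v$.

By \eqref{eq:basin}, $|v|\le\varepsilon'\tau$ everywhere. So \eqref{eq:point} gives $p=t+\mathcal E$ on $\{b>\tau\}$. By (iii), $\norm{P_11_{\{b\le\tau\}}}\le\varepsilon'$. Consequently
\[
P_1p=P_1t+\mathcal E,\qquad f=\beta a+(1-\beta)t+f_D+\mathcal E,\qquad P_1f=\beta P_1a+(1-\beta)P_1t+\mathcal E .
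\]
The vector $h=A^*\Pi v$ lies in $V$, because $\re\langle iu,\Pi v\rangle=\re\langle iu,v\rangle=0$. By \eqref{eq:sigma} and (iii),
\[
\norm h^2=\re\langle\Pi Ah,t\rangle+\re\langle Ah,\Pi v_D\rangle\le(\sigma\norm t+\varepsilon'\norm v)\norm h .
\]
Since $h=A^*t+\mathcal E$, this gives $\norm{P_1t}\le\sigma\norm t+C\varepsilon'\norm v$.

For any vectors $X,Y$,
\[
\norm X^2-\norm{\beta Y+(1-\beta)X}^2=\beta\norm X^2-\beta\norm Y^2+\beta(1-\beta)\norm{X-Y}^2 .
\]
Take $X=P_1t$ and $Y=P_1a$, so that $\norm{X-Y}^2\le\norm t^2+\norm a^2$. Then \eqref{eq:pyth} and \eqref{eq:f} yield
\[
\norm{v'}^2\le\beta\norm a^2+(1-\beta+\beta\sigma^2)\norm t^2+\beta^2\norm{v_D}^2+C\varepsilon'\norm v^2 .
\]
Choose $\varepsilon'$ so that $\eta^2=\max(\beta,1-\beta\kappa/2)+C\varepsilon'<1$. This proves the contraction.

For $L\ge C\log n$, with $C$ now depending on $\beta$, the bound $\dist(y_0,u)\le e^{-cL}$ implies \eqref{eq:basin}. All later iterates then satisfy \eqref{eq:basin} too, and $\dist(x_j,x)\le\dist(y_j,u)\le\eta^j$. \qed

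\subsection{Proof of Theorem~\ref{thm:lift}}

Say that $Y$ has \emph{weight at most $B$} if $Y=L^{-1}\sum_lU_l^*\lambda_lU_l$ for real functions $\lambda_l$ with $|\lambda_l|\le B$. Such a matrix satisfies
\begin{equation}\label{eq:weight}
\norm Y\le2B,\qquad Yx\in V,\qquad|\tr Y(Z-xx^*)|\le B\,\delta(Z).
\end{equation}
The identity matrix has weight at most $1$. We construct $Y$ of weight at most $C$ with
\begin{equation}\label{eq:cert}
Yx=0,\qquad\norm{Y-(I-xx^*)}\le\tfrac12 .
\end{equation}

Start with $Y=2I-W$. On the event (i), $\norm{Y-(I-xx^*)}\le4\varepsilon$, so the residual $\xi=Yx$ has norm at most $4\varepsilon$.

For $l=L/2+1,\dots,L$ in turn, let $\xi$ be the current residual and put $\rho=\re(\bar u_lU_l\xi)$. Call $l$ \emph{successful} if $\int|\rho|\ge\kappa\norm\xi$. In that case replace $Y$ by
\[
Y-s\,U_l^*\sgn(\rho)\,U_l,\qquad s=\min\Bigl(\frac1{8L},\ \frac{\kappa\norm\xi}4\Bigr).
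\]
The new residual $\xi'$ satisfies
\[
\norm{\xi'}^2\le\norm\xi^2-2s\kappa\norm\xi+4s^2\le\norm\xi^2-s\kappa\norm\xi,
\]
and so $\norm{\xi'}\le\norm\xi-s\kappa/2$.

By Lemma~\ref{lem:gap}, each $l$ is successful with conditional probability at least $\kappa$. With probability at least $1-e^{-cL}$ there are therefore at least $\kappa L/4$ successes. A success with $s=1/(8L)$ lowers $\norm\xi$ by at least $\kappa/(16L)$, so there are at most $64\varepsilon L/\kappa\le\kappa L/8$ of these. Every other success multiplies $\norm\xi$ by at most $1-\kappa^2/8$. At the end $\norm\xi\le e^{-cL}$. The total correction has weight at most $\frac18$, and norm at most $\frac L2\cdot\frac2{8L}=\frac18$.

To remove the remaining residual, put $\lambda_l(h)=w_l\re(\bar u_lU_lh)$ and consider the real linear map
\[
G:V\to V,\qquad Gh=L^{-1}\sum_lU_l^*\lambda_l(h)U_lx .
\]
On the event (ii), $\re\langle h,Gh\rangle\ge\frac\kappa2\norm h^2$. Hence $Gh=\xi$ has a solution with $\norm h\le2\norm\xi/\kappa$. For $L\ge C\log n$ we get $|\lambda_l(h)|\le\sqrt n\,\norm h\le\frac1{16}$. Subtracting $L^{-1}\sum_lU_l^*\lambda_l(h)U_l$ from $Y$ makes $Yx=0$ and changes $Y$ by at most $\frac18$ in norm. Since $4\varepsilon+\frac14\le\frac12$, this proves \eqref{eq:cert}.

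By \eqref{eq:cert}, $Y\succeq\frac12(I-xx^*)$. Let $Z\succeq0$ and $\delta=\delta(Z)$. Then \eqref{eq:weight} gives
\[
|\tr Z-1|\le\delta,\qquad\mu:=\tr\bigl((I-xx^*)Z\bigr)\le2\tr(YZ)\le C\delta .
\]
Write $Z=\left(\begin{smallmatrix}\alpha&g^*\\g&Z'\end{smallmatrix}\right)$ with respect to $\mathbb Cx\oplus x^\perp$. Then $\tr Z'=\mu$ and $|\alpha-1|\le\delta+\mu$. Positivity gives $\norm g^2\le\alpha\mu$. Hence $\norm{Z-xx^*}_{\rm tr}\le|\alpha-1|+2\norm g+\mu\le C(\sqrt\delta+\delta)$. \qed

\section{The effect of the number and the shape of the masks}\label{sec:lower}

\begin{prop}\label{prop:lower}
Let $J\ge\gamma^{-2}$ and $P\ge2$ be integers. Call $(x,x')$ a \emph{test pair} if both are unit vectors without bright pixels and $\dist(x,x')^2=2/5$.
\begin{enumerate}
\item[(a)] If $2JP^L\le N$, there is a list of $P^L$ test pairs with the following property. For any $L$ quadratic masks, some pair in the list has $\norm{\,|A_lx|-|A_lx'|\,}\le4\pi J/P$ for all $l$.
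\item[(b)] If $d\ge2$ and $N\ge J$, there is a test pair with $|A_qx|=|A_qx'|$ for every $q$ whose quadratic part is a multiple of $|k|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $e_1,e_2$ be coordinate vectors of $\mathbb Z^d$, and let $\delta_k$ be the unit mass at $k$. For $j=2se_1$ with $s\ge1$, or for $j=e_2$, put
\[
x=\frac1{\sqrt{5J}}\sum_{m=0}^{J-1}(\delta_{mj}+2\delta_{mj+e_1}),\qquad
x'=\frac1{\sqrt{5J}}\sum_{m=0}^{J-1}(2\delta_{mj}+\delta_{mj+e_1}).
\]
This is a test pair whenever it fits in the grid. We have $q(mj+e_1)=q(mj)+q(e_1)+mB$, where $B=q(j+e_1)-q(j)-q(e_1)$. Replacing each $e(mB)$ by $1$ changes each of $A_qx$ and $A_qx'$ by at most $2\pi J\norm B_{\mathbb R/\mathbb Z}$ in norm. The fields then become $F\cdot(1+2\zeta)$ and $F\cdot(2+\zeta)$, for a common function $F$ and $\zeta=e(q(e_1)-\omega_1/M)$. These have equal moduli.

For (a), take $j=2se_1$, so that $B=4st_{11}$. By Dirichlet's theorem, some $s\le P^L$ makes $\norm B_{\mathbb R/\mathbb Z}\le1/P$ for all $L$ masks. For (b), take $j=e_2$, so that $B=0$.
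\end{proof}

In (a) we have $\delta(x'x'^*)\le8\pi J/P$ with $S=\emptyset$, which violates \eqref{eq:stab} when $P$ is a large constant. So however $L\le c\log n$ quadratic masks are chosen, randomly or not, there is a fixed object without bright pixels for which \eqref{eq:stab} fails with probability at least $P^{-L}>1/n$. Thus $L\asymp\log n$ is the optimal order for failure probability $1/n$. In particular, no fixed list of two or three masks satisfies \eqref{eq:stab} for all such objects. By (b), on a square lattice astigmatism cannot be removed from our theorems.

\begin{remark}
On a generic oblique lattice, defocus alone suffices. Let the Gram matrix $Q$ of the pixel lattice have rationally independent entries $Q_{ij}$, $i\le j$. Take the quadratic part of $q$ to be $t\,k^TQk$, with $t$ uniform in $[0,T]$. As $T\to\infty$, the coefficients equidistribute modulo $1$ by Weyl's theorem. For fixed $N$, compactness then gives Lemma~\ref{lem:mom} for $T\ge T_0$, with three changes: the constants are larger, \eqref{eq:dark} is asserted only for the two values of $\tau$ used above, and \eqref{eq:four} has an arbitrarily small error relative to $\norm H_F\norm{H'}_F$. The proofs use nothing else about the law of $q$ and have room for these changes. Both theorems therefore hold for $T\ge T_0$, where $T_0$ depends on $N$, $Q$ and $\beta$ and is not quantified here.
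\end{remark}

\section{Conclusion}\label{sec:end}

For recovering a fixed object, $O(\log n)$ random quadratic phases can replace $O(\log n)$ masks with independent pixels. They give exact and stable convex recovery, a spectral gap independent of the resolution, and convergence of RAAR from a computable starting point in nearly linear time.

The guarantees hold for each object with high probability, not for all objects at once, and the constants have not been optimized. The error bound is linear for independent noise and of square root type for arbitrary noise. Convergence from the constant initial vector, observed numerically in \cite{LZ}, remains open.

\appendix
\section{Proof of Theorem~\ref{thm:A}}

The argument separates the mean of a square function from its fluctuation, in the spirit of the high-low method \cite{GMW}. See \cite{CDW} for another use of convexity in place of uniform spacing. All functions below are trigonometric polynomials on $\mathbb T^2$.

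Let $D\ge1$ be the best constant for sequences supported in $[0,N)$, which is finite. Let $\norm z=1$, and let $R=2^J$ be large. Split $[0,N)$ greedily into maximal intervals that are singletons or have mass $\sum|z_k|^2\le4/R$. Two consecutive intervals have total mass above $4/R$, so there are at most $R$ of them. After adding singletons with zero coefficients, we have exactly $R$ intervals $[a_j,b_j]$, in increasing order. Let $\phi_j$ be the corresponding parts of the exponential sum.

Choose irrational $s_0<\dots<s_R$ with $s_{j-1}<2a_j\le2b_j<s_j$. Define
\begin{gather*}
\mathcal C_j=\{(k,k')\in\mathbb Z^2:s_{j-1}k\le k'\le s_jk\},\qquad\Gamma_j=(\mathcal C_j\cup-\mathcal C_j)\setminus\{0\},\\
\mathcal P_j=\bigl((a_j,a_j^2)+\mathcal C_j\bigr)\cap\bigl((b_j,b_j^2)-\mathcal C_j\bigr).
\end{gather*}
The sets $\Gamma_j$ are disjoint. The spectrum of $\phi_j$ lies in $\mathcal P_j$, and that of $O_j=|\phi_j|^2-\norm{\phi_j}_2^2$ lies in $\Gamma_j$. For $i<j$,
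\[
\mathcal P_j-\mathcal P_i\subset\mathcal C_j+(a_j-b_i)(1,a_j+b_i)+\mathcal C_i\subset\Gamma_i\cup\dots\cup\Gamma_j .
\]
We use the same letters for the Fourier projections onto these sets.

\emph{A square function estimate.} Let $F_j$ have spectrum in $\mathcal P_j$. For a dyadic block $I$ of indices, put $F_I=\sum_{j\in I}F_j$ and $g_I=\sum_{j\in I}|F_j|^2$. Then $|F_I|^2-g_I$ has spectrum in $\bigcup_{j\in I}\Gamma_j$. For sibling blocks $I,I'$ these two functions are orthogonal, whence
\[
\int|F_IF_{I'}|^2\le\int|F_I|^2g_{I'}+\int g_I|F_{I'}|^2 .
\]
Let $G_\nu=\sum_{|I|=2^\nu}|F_I|^2$. The difference $G_{\nu+1}-G_\nu$ is the sum of $2\re F_I\overline{F_{I'}}$ over sibling pairs, and these terms have disjoint spectra. Thus $\norm{G_{\nu+1}-G_\nu}_2^2\le4\norm{G_\nu}_2\norm{G_0}_2$. It follows that $\norm{G_{\nu+1}}_2^{1/2}\le\norm{G_\nu}_2^{1/2}+\norm{G_0}_2^{1/2}$, and so
\begin{equation}\label{eq:sq}
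\Bigl\lVert\sum_jF_j\Bigr\rVert_4\le(J+1)\norm{(F_j)}_{L^4(\ell^2)} .
\end{equation}

\emph{Projections.} Let $H_j$ have multiplier $-i\sgn(k'-s_jk)$. For real $f$, the function $(f+iH_jf)^2$ has spectrum in a half-plane. This gives Cotlar's inequality $(H_jf)^2\le f^2+2H_j(fH_jf)$. Doubling exponents shows that $H_j$ is bounded on $L^4$, $L^8$ and $L^{16}$, with absolute constants.

The difference $H_j-H_{j-1}$ has multiplier of modulus $2$ on $\Gamma_j$ and zero elsewhere. Writing $H_j-H_0$ as a sum over dyadic blocks, with at most one block of each size, gives $\norm{\max_j|H_jf|}_2\le(2J+3)\norm f_2$.

For real $f_j$, put $X=\sum_j(H_jf_j)^2$ and $Y=\sum_jf_j^2$. Sum Cotlar's inequality over $j$ and integrate against $X$:
\[
\norm X_2^2\le\int XY+2\int\sqrt{XY}\,\max_j|H_jX|\le\norm X_2\norm Y_2+2(2J+3)\norm X_2^{3/2}\norm Y_2^{1/2}.
\]
Hence $(f_j)\mapsto(H_jf_j)$ has norm $O(J)$ on $L^4(\ell^2)$, and likewise with $H_{j-1}$ in place of $H_j$.

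Each $\mathcal P_j$ is a product of four half-plane projections. Up to modulation, each has the form $\frac12(f\pm iHf+\int f)$, with $H=H_{j-1}$ or $H_j$. By \eqref{eq:sq}, the map $(f_j)\mapsto\sum_j\mathcal P_jf_j$ has norm $O(J^5)$ from $L^4(\ell^2)$ to $L^4$. By the triangle inequality, it has norm $O(R)$ from $L^{16}(\ell^2)$ to $L^{16}$. Interpolating with $\theta=4/27$, we obtain
\begin{equation}\label{eq:rev}
\Bigl\lVert\sum_j\phi_j\Bigr\rVert_{9/2}\le CJ^5R^\theta\,\Bigl\lVert1+\sum_jO_j\Bigr\rVert_{9/4}^{1/2}.
\end{equation}

\emph{The fluctuation.} We have $\Gamma_jf=\frac12(f-\int f+H_{j-1}H_jf)$. So $(f_j)\mapsto\sum_j\Gamma_jf_j$ has norm at most $1$ from $\ell^2(L^2)$ to $L^2$, and norm $O(R^{7/8})$ from $\ell^8(L^8)$ to $L^8$. For singletons $O_j=0$, and otherwise $\norm{O_j}_{9/4}\le8D^2/R$. Interpolation with the same $\theta$ gives
\[
\Bigl\lVert\sum_jO_j\Bigr\rVert_{9/4}\le CR^{7\theta/8}R^{4/9-1}D^2=CR^{(\theta-1)/2}D^2 .
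\]
Insert this in \eqref{eq:rev} and take the supremum over $z$:
\[
D\le CJ^5R^\theta+CJ^5R^{(5\theta-1)/4}D .
\]
Since $5\theta<1$, a large absolute value of $R$ makes the coefficient of $D$ on the right at most $\frac12$. Thus $D$ is bounded independently of $N$. Translating a sequence does not change the norm of its sum, so the restriction on the support is harmless. \qed

\end{document}
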